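\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\res}{{\restriction}}
\newcommand{\Hit}{\operatorname{Hit}}
\newcommand{\YGO}{\emph{Yu-Gi-Oh! TCG}}
\newcommand{\PKM}{\emph{Pok\'emon TCG}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\newtheorem*{thmgap}{Theorem 1.1}
\newtheorem*{thmygo}{Theorem 1.3}
\newtheorem*{thmpkm}{Theorem 1.4}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{abstract}
Nicolosi, Pisciotta and Bresolin showed that recognizing winning strategies in \emph{Yu-Gi-Oh! Trading Card Game} is $\bP^1_1$-complete, provided that turns are finite and duels have no time limit. We characterize the Borel games that share this lower bound. Consider a two-player turn-based game of perfect information on a countable tree, possibly with chance moves, whose payoff is $\bP^0_\alpha$. We prove that the set of pure strategies that win with probability one is either $\bP^0_\alpha$ or $\bP^1_1$-complete, and that a covering property of the game separates the two cases. This extends the topological gap found by Niwi\'nski and Walukiewicz for deterministic tree automata to all Borel payoffs and to stochastic games. The gap fails for winning with positive probability. Under the same two provisos, we also prove completeness, for computable and for arbitrary strategies, in \emph{Pok\'emon Trading Card Game} and for two fixed \emph{Yu-Gi-Oh!} decks played from the start of the duel. The first of these results answers a question of Nicolosi, Pisciotta and Bresolin.
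\end{abstract}

\title[A gap theorem for winning strategies]{A gap theorem for winning strategies in Borel games and card games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\noindent Trading card games have finitely many cards, but they allow matches of unbounded length, and some natural questions about them are undecidable. For \emph{Magic: The Gathering}, Churchill, Biderman and Herrick \cite{CBH} proved that the outcome of a position cannot be computed, and Biderman \cite{Bid} proved that it is not arithmetical. Nicolosi, Pisciotta and Bresolin \cite{NPB} turned to \emph{Yu-Gi-Oh! Trading Card Game (TCG)} and to another problem: a strategy is given, and we must say whether it wins. They assume that a player makes only finitely many operations in a turn and that there is no time limit. We call these the \emph{standing assumptions}. Under them, and taking the rules to be computable, the problem is $\Pi^1_1$-complete for computable strategies and $\bP^1_1$-complete for arbitrary ones. They ask whether this also happens in other card games, and name \PKM. More recently, Dalaklis and Fields \cite{DF} proved that a one-turn version of the problem is undecidable in \emph{Riftbound}, even for strategies that depend only on the game state.

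\noindent The lower bound of \cite{NPB} matches the upper bound, so it cannot be raised. What can be improved is the range of games to which it applies. Its proof uses an elaborate board on which the opponent announces arbitrary numbers. One might expect that games offering the opponent less freedom would give sets of winning strategies of every intermediate complexity.

\begin{question}\label{q:main}
For which games is the set of winning strategies $\bP^1_1$-complete? How complicated can it be in the remaining games?
\end{question}

\noindent We answer Question~\ref{q:main} for games with a Borel payoff, and find that the lower bound holds as soon as the winning strategies leave the multiplicative Borel class of the payoff. We allow chance moves, and we call a strategy of Player~1 \emph{winning} if it wins with probability one against every strategy of Player~2. Without chance moves this is the usual notion. All strategies are pure.

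\begin{theorem}\label{thm:gap}
Let $1\le\alpha<\omega_1$. In a two-player turn-based game of perfect information on a countable tree, possibly with chance moves, whose payoff is $\bP^0_\alpha$, the set of winning strategies of Player~1 is either $\bP^0_\alpha$ or $\bP^1_1$-complete.
\end{theorem}

\noindent The full statement, in Section~\ref{sec:hard}, gives a necessary and sufficient condition for the second alternative. As an example, the winning strategies of an open game form either a $G_\delta$ set or a $\bP^1_1$-complete set. In \cite{NPB} a winning strategy must succeed whatever happens, so hidden cards can be absorbed into the moves of the opponent. This gives the following.

\begin{corollary}\label{cor:cards}
Under the standing assumptions, for any decks and any legal run of \YGO, the set of strategies that are winning from that run is either $\bP^0_3$ or $\bP^1_1$-complete.
\end{corollary}

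\noindent The closest earlier result is the gap theorem of Niwi\'nski and Walukiewicz \cite{NW}: a tree language recognized by a deterministic parity automaton is either $\bP^0_3$ or $\bP^1_1$-complete, and one can decide which. Such a language is the set of winning strategies in a game where Player~1 chooses labels and Player~2 chooses directions. Its topological part is therefore the case of Theorem~\ref{thm:gap} with $\alpha=3$, no chance moves, and a finite automaton as referee. Their criterion is a pattern in the graph of the automaton, which is not available for a general payoff. Another relative is the theorem of Kechris, Louveau and Woodin \cite{KLW} that a coanalytic $\sigma$-ideal of compact sets is either $G_\delta$ or $\bP^1_1$-complete. That proof takes unions of compact sets, whereas a union of strategies is not a strategy. Our argument follows the general plan of the dichotomies of Hurewicz, Kechris and Saint Raymond \cite[Section~21.F]{Kec}. We combine it with L\'evy's zero-one law and with the approximation used to prove Choquet's capacitability theorem \cite[Theorem~30.13]{Kec}.

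\noindent The reduction behind Theorem~\ref{thm:gap} stores nothing on the board: the opponent can communicate a number by waiting. The same mechanism gives small examples with real cards, which also work for computable strategies. The run used in \cite{NPB} needs a particular order of the deck and the help of the opponent. Our first example needs neither.

\begin{theorem}\label{thm:ygo}
Under the standing assumptions, there are two legal $40$-card decks of \YGO{} for which deciding whether a strategy wins from the start of the duel is $\Pi^1_1$-complete for computable strategies and $\bP^1_1$-complete for arbitrary strategies. Hardness persists under the promise that the strategy either wins against every opponent for every shuffle, or fails to win against one fixed opponent for every shuffle.
\end{theorem}

\noindent The second example answers the question about \PKM.

\begin{theorem}\label{thm:pkm}
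Under the standing assumptions, there is a legal run of \PKM{} (Expanded format) such that deciding whether a strategy wins from it is $\Pi^1_1$-complete for computable strategies and $\bP^1_1$-complete for arbitrary strategies. Apart from the turn number, only finitely many configurations can be reached from this run.
\end{theorem}

\noindent We begin with the two examples, in Section~\ref{sec:cards}. Section~\ref{sec:general} formalizes the general problem. Sections~\ref{sec:easy} and~\ref{sec:hard} prove the two halves of Theorem~\ref{thm:gap}, and do not depend on the text of any card. Section~\ref{sec:sharp} shows that the Borel bound is optimal, that the gap fails for winning with positive probability, and that the lower bound of \cite{NPB} needs the finiteness of turns. Two routine lemmas are proved in the appendix. For descriptive set theory we follow \cite{Kec}.

\section{Two constructions}\label{sec:cards}

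In this section, a strategy of Player~1 (who goes first) is \emph{winning} if every run that follows it reaches a victory of Player~1, except for the runs in which Player~2 makes infinitely many operations in one turn. As in \cite{NPB}, a strategy may depend on the whole run so far.

The definition has one universal quantifier over infinite runs. Moreover, the legal moves are computable for the few cards that we use. Hence the problems in Theorems~\ref{thm:ygo} and~\ref{thm:pkm} are $\Pi^1_1$ for computable strategies and $\bP^1_1$ for arbitrary ones, and only hardness needs a proof. We use the following classical fact (see \cite[Theorem~27.1]{Kec} and \cite[Chapter~16]{Rog}).

\begin{fact}\label{fact:wf}
The well-founded trees on $\omega$ form a $\bP^1_1$-complete set. There is a uniformly computable sequence $(U_e)_{e\in\omega}$ of trees on $\omega$ such that $\{e \mid U_e \text{ is well-founded}\}$ is $\Pi^1_1$-complete.
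\end{fact}

\subsection{The decks}

The decks for Theorem~\ref{thm:ygo} are in Table~\ref{tab:decks}. Both Extra Decks are empty.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{5.7cm}|p{5.7cm}|}
\hline
\textbf{Player 1} & \textbf{Player 2}\\
\hline
1 Wave-Motion Cannon, 3 Bait Doll & 2 Flint Lock, 1 Flint, 1 Bait Doll\\
\hline
36 \emph{walls}, three copies each of: Mystical Elf, Giant Soldier of Stone, Aqua Madoor, Spirit of the Harp, Prevent Rat, Island Turtle, Humanoid Slime, Earthbound Spirit, Soul Tiger, Battle Footballer, D.D. Trainer, Charcoal Inpachi
&
36 \emph{blanks}, three copies each of: Black Luster Soldier, Magician of Black Chaos, Hungry Burger, Crab Turtle, Performance of Sword, Skull Guardian, Dokurorider, The Masked Beast, Zera the Mant, Fortress Whale, Javelin Beetle, Super War-Lion\\
\hline
\end{tabular}
\medskip
\caption{The two decks}\label{tab:decks}
\end{table}

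We need the following properties of these cards.
\begin{itemize}
\item The walls are Normal Monsters of Level at most 4 with at least 2000 DEF. The blanks are Ritual Monsters without effects. There are no Ritual Spells, so the blanks can never be played.
\item \textsl{Wave-Motion Cannon} is a Continuous Spell. In their Main Phase, its controller may \emph{fire} it, that is, send it to the Graveyard to inflict 1000 damage for each of their Standby Phases since its activation.
\item \textsl{Bait Doll} is a Normal Spell that targets a Set card in a Spell \& Trap Zone. If the target is a Spell, it is revealed and Set again. Then \textsl{Bait Doll} is shuffled into the Deck.
\item \textsl{Flint} is an Equip Spell that lowers the ATK of a monster and stops it from attacking or changing position. \textsl{Flint Lock} is a Level 4 monster with 1500 ATK, whose effects only move \textsl{Flint} and protect \textsl{Flint Lock} itself. With two copies on the field, their controller can pass \textsl{Flint} between them any number of times in their Main Phase. This known combo is the one used in \cite[Section~4.3]{NPB}.
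\end{itemize}

\subsection{How to set the board}

We count the turns of each player separately. After the opening hands, each Deck has 35 cards. Player~1 does not draw on their first turn, so they draw their last card on their turn 36, while Player~2 does so on their turn 35. The \emph{routine} of Player~1 is as follows.
\begin{itemize}
\item On turn 1, Set a wall. The opening hand contains one, since the deck has only four other cards.
\item Whenever the hand limit requires it, discard a wall.
\item On turn 36, activate \textsl{Wave-Motion Cannon}, Set one \textsl{Bait Doll}, and activate another \textsl{Bait Doll} targeting it.
\item On each later turn, draw \textsl{Bait Doll} and activate it on the same Set card.
\item Take no other action.
\end{itemize}

\begin{lemma}\label{lem:routine}
For every shuffle, the following hold.
\begin{enumerate}
\item Whatever Player~2 does, Player~1 can follow the routine without losing, and from turn 44 on can win in any of their Main Phases by firing.
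\item Given $b\in\omega^\omega$, Player~2 has a strategy, independent of the shuffle, that never loses against the routine and moves \textsl{Flint} exactly $b(i)$ times on turn $44+i$, for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) No monster of Player~2 can destroy a wall in Defense Position. No card of Player~2 inflicts effect damage, gains Life Points, removes a card of Player~1, or can be used in response to Player~1. From turn 36 on, \textsl{Bait Doll} refills the Deck of Player~1 before each draw. On turn 44, eight Standby Phases of Player~1 have passed since the activation of \textsl{Wave-Motion Cannon}. From then on it inflicts at least 8000 damage.

(2) For 34 turns Player~2 only draws and discards blanks. On turn 35 they hold their four other cards. They summon a \textsl{Flint Lock}, Set \textsl{Flint}, and activate \textsl{Bait Doll} on it. On turn 36 they summon the second \textsl{Flint Lock} and equip it with \textsl{Flint}. On this and every later turn they activate \textsl{Bait Doll} on the Set card of Player~1, so they always have a card to draw. They can now move \textsl{Flint} as often as $b$ prescribes.
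\end{proof}

\subsection{The reduction}

\begin{thmygo}
Under the standing assumptions, for the decks in Table~\ref{tab:decks}, deciding whether a strategy wins from the start of the duel is $\Pi^1_1$-complete for computable strategies and $\bP^1_1$-complete for arbitrary strategies. Hardness persists under the promise stated in the introduction.
\end{thmygo}

\begin{proof}
Let $U$ be a tree on $\omega$, and let $n_i$ be the number of times that Player~2 moves \textsl{Flint} on their turn $44+i$. The strategy $\mathbf S_U$ follows the routine, except that it fires on turn $45+i$ if $(n_0,\dots,n_i)\notin U$. On runs that do not follow these instructions it makes a fixed default move. This strategy is computable from $U$, uniformly in $U$.

Suppose that $U$ is well-founded. If Player~2 completes all their turns and does not lose earlier, then some $(n_0,\dots,n_i)$ lies outside $U$. So $\mathbf S_U$ wins for every shuffle, by Lemma~\ref{lem:routine}(1). If instead $U$ has a branch $b$, then $\mathbf S_U$ never fires against the strategy of Lemma~\ref{lem:routine}(2), and the duel lasts infinitely many turns for every shuffle. We conclude by Fact~\ref{fact:wf}.
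\end{proof}

\subsection{A board for Pok\'emon TCG}

Player~1 uses one \textsl{Charizard V} (Darkness Ablaze), one \textsl{Pidgeot V} (Lost Origin) and 58 basic Fire Energy cards. Player~2 uses three \textsl{Pidgeot V}, three \textsl{Bronzor}, two \textsl{Bronzong} (both from Battle Styles) and 52 basic Metal Energy cards. The relevant properties are these.
\begin{itemize}
\item Once during its owner's turn, a Benched \textsl{Pidgeot V} may be shuffled into the deck (\emph{Vanishing Wings}).
\item During their turn, the owner of \textsl{Bronzong} may move a Metal Energy between their Pok\'emon as often as they like (\emph{Metal Transfer}).
\item With four Fire Energy attached, \textsl{Charizard V} can attack for 220 damage, discarding two Energy (\emph{Fire Spin}). This knocks out any Pok\'emon of Player~2.
\item The attacks of \textsl{Bronzong} and \textsl{Pidgeot V} only deal damage, and one such attack cannot knock out an undamaged \textsl{Charizard V}.
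\end{itemize}

In the configuration that we need, Player~1 is about to start a turn, and each deck consists of one \textsl{Pidgeot V}. Player~1 has one Prize card left and an undamaged Active \textsl{Charizard V} with four Energy. Player~2 has six Prize cards left, one Active and one Benched \textsl{Bronzong}, and one Energy in play. All cards in the hands and among the Prizes are Energy cards.

To reach it, take a shuffle in which all Pok\'emon are drawn first. Player~2 puts their six Basic Pok\'emon into play, evolves two \textsl{Bronzor}, and attaches one Energy to a \textsl{Bronzong}. They use two \textsl{Pidgeot V} and the third \textsl{Bronzor} as their first three Active Pok\'emon, and then a \textsl{Bronzong}. Player~1 attaches ten Energy over ten turns and knocks out those three, taking $2+2+1$ Prize cards. Both players then pass until turn 47, when each draws their last card and uses \emph{Vanishing Wings} (Player~1 after Benching \textsl{Pidgeot V}). Call this run $\mathbf C$.

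\begin{thmpkm}
Under the standing assumptions, deciding whether a strategy wins from $\mathbf C$ is $\Pi^1_1$-complete for computable strategies and $\bP^1_1$-complete for arbitrary strategies. Apart from the turn number, only finitely many configurations can be reached from $\mathbf C$.
\end{thmpkm}

\begin{proof}
A player \emph{cycles} by drawing \textsl{Pidgeot V}, Benching it, and using \emph{Vanishing Wings} at once. A turn of Player~2 \emph{announces} $n$ if they cycle, move the Energy $n$ times between the two \textsl{Bronzong}, and do nothing else.

Given a tree $U$, let Player~1 cycle and end the turn as long as all turns of Player~2 after $\mathbf C$ have announced numbers and the sequence of these numbers is in $U$. At the first failure, Player~1 draws and uses \emph{Fire Spin}. This is possible because Player~2 has attacked at most once, and it takes the last Prize card. So the strategy wins if $U$ is well-founded. If $U$ has a branch, Player~2 announces its entries and the game never ends. The strategy is uniformly computable from $U$, and Fact~\ref{fact:wf} applies.

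Finally, there are finitely many arrangements of the 120 cards, the damage on each Pok\'emon is bounded, and none of these cards has an effect that accumulates.
\end{proof}

\section{The problem for arbitrary games}\label{sec:general}

We now give the definitions needed for Theorem~\ref{thm:gap}.

\begin{definition}
A \emph{game} $G$ consists of:
\begin{itemize}
\item a nonempty pruned tree $T$ on $\omega$, partitioned into the nodes $T_1$ of Player~1, the nodes $T_2$ of Player~2, and the chance nodes;
\item for each chance node, a probability distribution on its children that gives positive probability to each of them;
\item a Borel set $A\subseteq[T]$, the \emph{payoff}.
\end{itemize}
The elements of $[T]$ are the \emph{plays}. A \emph{strategy} of Player~$i$ assigns to each node in $T_i$ one of its children.
\end{definition}

\begin{notation}
We write $F=[T]\setminus A$, and $N_v$ for the set of plays through the node $v$. Every node extends itself. The strategies of Player~$i$ form a space $X_i$, which is a product of countable discrete spaces and hence Polish. For $\pi=(\sigma,\tau)\in X_1\times X_2$, we write $\Prob^\pi_v$ for the law of the play that starts at $v$ and follows $\pi$, and we omit $v$ when it is the root. These measures are completed, so analytic sets are measurable.
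\end{notation}

\begin{definition}
A strategy $\sigma\in X_1$ \emph{wins from $v$} if $\Prob_v^{\sigma,\tau}(A)=1$ for all $\tau\in X_2$. We write $W(G)$ for the set of strategies that win from the root. A set $B\subseteq[T]$ is \emph{negligible} if $\Prob^\pi_v(B)=0$ for all $v$ and $\pi$.
\end{definition}

\begin{remark}\label{rem:cards}
A legal run of \YGO{} determines a game without chance nodes. Its nodes are the continuations of the run, which record what Player~1 knows, as in \cite[Section~3]{NPB}. Player~1 owns the nodes at which they have to act or pass. Player~2 owns all the others, and so also decides draws and coin tosses. A finished duel is prolonged by dummy moves. The payoff consists of the plays in which
\begin{itemize}
\item Player~1 achieves victory (an open condition), or
\item some turn never ends (a $\bS^0_2$ condition) and Player~2 makes infinitely many operations (a $\bP^0_2$ condition).
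\end{itemize}
This payoff is $\bP^0_3$, so Corollary~\ref{cor:cards} follows from Theorem~\ref{thm:gap}. The same applies to any card game with countably many configurations in which Player~1 observes victory, the end of each turn, and the operations of the opponent. In \cite{NPB} a strategy is coded by the tree of runs that follow it. The two codings translate continuously into each other.
\end{remark}

Let $u\supseteq v$. The number $\Prob^\pi_v(N_u)$ depends only on the values of $\pi$ at the nodes $w$ with $v\subseteq w\subsetneq u$. If it is positive, then $\Prob^\pi_v(\,\cdot\mid N_u)=\Prob^\pi_u$. The measure $\Prob^\pi_u$ depends only on the values of $\pi$ at the extensions of $u$. We use these observations freely to glue strategies together. They also give the following form of L\'evy's zero-one law \cite[Theorem~14.2]{Wil}.

\begin{fact}\label{fact:levy}
If $B\subseteq[T]$ is analytic, then $\lim_n\Prob^\pi_{x\res n}(B)=1$ for $\Prob^\pi_v$-almost every $x\in B$.
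\end{fact}

\begin{lemma}\label{lem:measure}
If $B\subseteq[T]$ is $\bS^0_\alpha$ and $r\in\mathbb R$, then $\{\pi\mid \Prob^\pi(B)>r\}$ is $\bS^0_\alpha$. Consequently $W(G)$ is $\bP^1_1$, and it is closed if $A$ is closed.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

A winning strategy never enters a node from which Player~1 cannot win, so we may delete such nodes.

\begin{definition}
A game is \emph{reduced} if Player~1 has a winning strategy from every node. For a game $G$, let $T^\circ$ be the set of nodes $v$ such that Player~1 has a winning strategy from each $u\subseteq v$. Let $G^\circ$ be the restriction of $G$ to $T^\circ$, with payoff $A\cap[T^\circ]$.
\end{definition}

\begin{lemma}\label{lem:reduced}
If $W(G)\neq\emptyset$, then $G^\circ$ is a reduced game. The set $W(G^\circ)$ is a continuous preimage of $W(G)$, and $W(G)$ is the intersection of a closed set with a continuous preimage of $W(G^\circ)$.
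\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Tame games are easy}\label{sec:easy}

Player~2 has two evident ways to choose an arbitrarily large number. One is to pick among infinitely many moves. The other is to wait in a situation in which waiting forever loses, as in Section~\ref{sec:cards}. The next definition describes the parts of a game in which neither is possible.

\begin{definition}
Let $S\subseteq T$ be a tree, not necessarily pruned. A \emph{fork} of $S$ is a node in $S\cap T_2$ with at least two children in $S$. Let $[S]^\infty$ be the set of plays that pass through infinitely many forks of $S$. We call $S$ \emph{tame} if
\begin{itemize}
\item every node in $S\cap T_2$ has finitely many children in $S$, and
\item $[S]^\infty\cap A$ is negligible.
\end{itemize}
The game is \emph{tame} if there are tame trees $S_n$, $n\in\omega$, such that $F\setminus\bigcup_n[S_n]$ is negligible.
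\end{definition}

\begin{proposition}\label{prop:easy}
If $G$ is tame and $A$ is $\bP^0_\alpha$, then $W(G)$ is $\bP^0_\alpha$.
\end{proposition}

\begin{proof}
The case $\alpha=1$ is in Lemma~\ref{lem:measure}. For Borel $B\subseteq[T]$, put
\[
\Hit(B)=\{\sigma\in X_1\mid \exists\tau\in X_2\ \ \Prob^{\sigma,\tau}(B)>0\}.
\]
This operation commutes with countable unions and ignores negligible sets, and $X_1\setminus W(G)=\Hit(F)$. So it suffices to prove that $\Hit(F\cap[S])$ is $\bS^0_\alpha$ for every tame tree $S$.

Let $\Theta_S$ be the set of $\tau\in X_2$ that choose a child in $S$ whenever there is one, and the least child otherwise. It is a product of finite sets, hence compact. Given $\tau\in X_2$, take $\tau'\in\Theta_S$ with $\tau'(v)=\tau(v)$ whenever $\tau(v)\in S$. Run $(\sigma,\tau)$ and $(\sigma,\tau')$ with the same outcomes at all chance nodes. If the first play is in $[S]$, the second play is equal to it. Therefore
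\begin{equation}\label{eq:compact}
\Hit(B)=\{\sigma\mid\exists\tau\in\Theta_S\ \ \Prob^{\sigma,\tau}(B)>0\}\qquad\text{for Borel }B\subseteq[S].
\end{equation}

\emph{Case $\alpha=2$.} Write $F\cap[S]=\bigcup_k F_k$ with each $F_k$ closed. By Lemma~\ref{lem:measure}, the sets
\[
\{(\sigma,\tau)\in X_1\times\Theta_S\mid\Prob^{\sigma,\tau}(F_k)\ge 1/m\},\qquad k\in\omega,\ m\geq1,
\]
are closed. Their projections to $X_1$ are closed because $\Theta_S$ is compact. By \eqref{eq:compact}, the union of these projections is $\Hit(F\cap[S])$.

\emph{Case $\alpha\ge3$.} For $u\in S$, let $S^u$ consist of the initial segments of $u$ and of the nodes $w\in S$ extending $u$ such that no $t$ with $u\subseteq t\subseteq w$ is a fork of $S$. Then
\[
[S]=[S]^\infty\cup\bigcup_{u\in S}[S^u].
\]
The tree $S^u$ has no forks, so it is tame and $\Theta_{S^u}$ is a singleton. By \eqref{eq:compact} for $S^u$ and Lemma~\ref{lem:measure}, the set $\Hit(F\cap[S^u])$ is $\bS^0_\alpha$. Since $S$ is tame, $\Hit(F\cap[S]^\infty)=\Hit([S]^\infty)$. It remains to show that this last set is $\bS^0_3$.

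Fix $\sigma$. For $\tau\in\Theta_S$, let $f_{v,n}(\tau)$ be the $\Prob_v^{\sigma,\tau}$-probability of passing through at least $n$ forks of $S$ that extend $v$. We show by induction on $n$ that $f_{v,n}$ is continuous for every $v$. We have $f_{v,0}=1$ and
\[
f_{v,n+1}(\tau)=\sum_u a_u\, f_{\tau(u),n}(\tau),\qquad a_u=\Prob_v^{\sigma,\tau}(N_u),
\]
where $u$ ranges over the minimal forks extending $v$. A node $t\in T_2$ with $v\subseteq t\subsetneq u$ has exactly one child in $S$, so $a_u$ does not depend on $\tau\in\Theta_S$. Each term is continuous and bounded by $a_u$, and $\sum_u a_u\le1$. Thus the series converges uniformly, which completes the induction.

Let $O_n$ be the open set of plays through at least $n$ forks of $S$. These sets decrease to $[S]^\infty$. We claim that
\[
\sigma\in\Hit([S]^\infty)\iff\exists m\ge1\ \forall n\ \exists\tau\in\Theta_S\ \ \Prob^{\sigma,\tau}(O_n)>1/m .
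\]
The forward implication follows from \eqref{eq:compact}. Conversely, the sets $\{\tau\in\Theta_S\mid \Prob^{\sigma,\tau}(O_n)\ge1/m\}$ are nonempty and decreasing, and they are closed by the continuity just proved. A point $\tau$ of their intersection satisfies $\Prob^{\sigma,\tau}([S]^\infty)\ge1/m$. This proves the claim. By Lemma~\ref{lem:measure}, the condition beginning with $\exists\tau$ is open in $\sigma$. Hence $\Hit([S]^\infty)$ is $\bS^0_3$.
\end{proof}

\section{All other reduced games are hard}\label{sec:hard}

Throughout this section, until the final theorem, $G$ is reduced and not tame. We shall find inside $G$ a version of the situation in Section~\ref{sec:cards}, where Player~2 announces numbers and Player~1 may stop at any moment. There are two new difficulties. An infinite sequence of announcements must produce a play in the Borel set $F$, and it must have positive probability.

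\subsection{How to approach the losing set}

Fix a closed set $Q\subseteq[T]\times\omega^\omega$ whose projection is $F$. For $s\in\omega^{<\omega}$, consider the analytic set
\[
F^s=\{x\mid\exists y\ ((x,y)\in Q\ \land\ \forall i<|s|\ y(i)\le s(i))\}.
\]
Then $F^\emptyset=F$, and $F^s$ is the increasing union of the sets $F^{s^\frown m}$, $m\in\omega$.

\begin{lemma}\label{lem:closure}
Let $z\in\omega^\omega$. If $x$ is in the closure of $F^{z\res k}$ for every $k$, then $x\in F$.
\end{lemma}

\begin{proof}
Choose $(x_k,y_k)\in Q$ with $x_k\res k=x\res k$ and $y_k(i)\le z(i)$ for $i<k$. Each coordinate of $y_k$ is bounded as $k$ varies, so a subsequence converges to some $y$. Since $Q$ is closed, $(x,y)\in Q$.
\end{proof}

Put $c_v(B)=\sup_\pi\Prob^\pi_v(B)$, where the supremum is over the strategies of \emph{both} players. Let $\mathcal K$ be the family of countable unions of sets $[S]$ with $S$ tame. For each pair $(v,s)$, choose a sequence in $\mathcal K$ along which $c_v(F^s\setminus\,\cdot\,)$ tends to its infimum over $\mathcal K$. The union $K\in\mathcal K$ of all the chosen sets attains all these infima at once. Define
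\[
\gamma_s(v)=c_v(F^s\setminus K).
\]

\begin{lemma}\label{lem:gamma}
For all $s$, $v$ and $\pi$, the following hold.
\begin{enumerate}
\item $\gamma_s(v)=c_v(F^s\setminus(K\cup K'))$ for every $K'\in\mathcal K$.
\item $\gamma_s(v)=\sup_m\gamma_{s^\frown m}(v)$.
\item $\lim_n\gamma_s(x\res n)=1$ for $\Prob^\pi_v$-almost every $x\in F^s\setminus K$.
\item $\sup_{u\in T}\gamma_\emptyset(u)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) holds by the choice of $K$. Item (2) follows from the continuity of measures along increasing unions, by exchanging two suprema. Item (3) follows from Fact~\ref{fact:levy}, since $\gamma_s(u)\ge\Prob^\pi_u(F^s\setminus K)$. Finally, $F\setminus K$ is not negligible because $G$ is not tame, so (3) gives (4).
\end{proof}

\subsection{How to let Player 2 choose a large number}

\begin{definition}
A \emph{block} at a node $v$ is a set $B$ of extensions of $v$ such that:
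\begin{itemize}
\item $v\in B$, and $v\subseteq t\subseteq u\in B$ implies $t\in B$;
\item every play that passes through infinitely many nodes of $B$ is in $A$.
\end{itemize}
An \emph{exit} of $B$ is a node outside $B$ whose parent is in $B$.

Let $H\subseteq T$ and $p>0$. An \emph{$(H,p)$-dial} at $v$ is a pair $(B,\sigma)$, where $B$ is a block at $v$ and $\sigma\in X_1$, with the following property. For every finite $E\subseteq T$ there is $\tau\in X_2$ such that, with $\Prob_v^{\sigma,\tau}$-probability at least $p$, the play passes through an exit of $B$ that lies in $H\setminus E$.
\end{definition}

The exits of a block form an antichain. Player~2 loses by staying in the block forever, and in a dial they can aim for an exit that comes arbitrarily late in an enumeration of $T$. The same $\sigma$ must work for every $E$.

\begin{lemma}\label{lem:dial}
Let $s\in\omega^{<\omega}$, $0<\varepsilon<1$ and $H=\{u\mid\gamma_s(u)>1-\varepsilon\}$. If $\gamma_s(v)>p>0$, then there is an $(H,p(1-\varepsilon))$-dial at $v$.
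\end{lemma}

\begin{proof}
Let $D$ be the set of nodes at which there is an $(H,1-\varepsilon)$-dial. For $u\in H\setminus D$, let $S_u$ consist of the initial segments of $u$ and of the nodes $w\supseteq u$ such that every $t$ with $u\subseteq t\subseteq w$ is in $H\setminus D$. We first prove that $S_u$ is tame.

Suppose that $w\in S_u\cap T_2$ has infinitely many children in $S_u$. Then $w\supseteq u$, so $w\notin D$ and these children are in $H$. But the block $\{w\}$, with any $\sigma$, is then an $(H,1)$-dial at $w$. This is a contradiction.

Suppose next that $Y=[S_u]^\infty\cap A$ is not negligible. By Fact~\ref{fact:levy}, there are $\pi=(\sigma,\tau)$ and a node $w\in S_u$ extending $u$ such that $\Prob^\pi_w(Y)>1-\varepsilon$. By inner regularity, there is a closed $Z\subseteq Y$ with $\Prob^\pi_w(Z)>1-\varepsilon$. The plays that pass through $w$ and follow $\pi$ from there form a closed set of full measure, so we may assume that all members of $Z$ are of this kind. Let
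\[
B=\{t\supseteq w\mid N_t\cap Z\neq\emptyset\}.
\]
Since $Z$ is closed and contained in $A$, this is a block at $w$.

We check that $(B,\sigma)$ is a dial. Given a finite $E$, take $n$ larger than the lengths of $w$ and of all nodes in $E$. Call a fork of $S_u$ \emph{late} if its length is at least $n$. Let $\tau'$ agree with $\tau$, except that at each late fork $t$ it chooses a child in $S_u$ other than $\tau(t)$. Let $M$ be the set of minimal late forks that belong to $B$. The sets $N_t$, $t\in M$, are disjoint, and they cover $Z$ because $Z\subseteq[S_u]^\infty$. As $\tau$ and $\tau'$ agree on the proper initial segments of each $t\in M$,
\[
\sum_{t\in M}\Prob_w^{\sigma,\tau'}(N_{\tau'(t)})
=\sum_{t\in M}\Prob_w^{\sigma,\tau}(N_t)\ge\Prob^\pi_w(Z)>1-\varepsilon .
\]
For $t\in M$, the only child of $t$ in $B$ is $\tau(t)$, so $\tau'(t)$ is an exit. It lies in $H$ because it is a node of $S_u$ extending $u$, and it is too long to be in $E$. Thus $w\in D$, again a contradiction. This proves that $S_u$ is tame.

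It follows that $K'=\bigcup_{u\in H\setminus D}[S_u]$ is in $\mathcal K$. By Lemma~\ref{lem:gamma}(1), there is $\pi_*=(\sigma_*,\tau_*)$ such that
\[
\Prob^{\pi_*}_v(F^s\setminus(K\cup K'))>p .
\]
By Lemma~\ref{lem:gamma}(3), almost every play in this set stays in $H$ from some point on. Such a play passes through infinitely many nodes of $D$, since otherwise it would be in $K'$. Taking finitely many of the minimal nodes of $D$ extending $v$, we get a finite antichain $L\subseteq D$ with $\sum_{u\in L}\Prob^{\pi_*}_v(N_u)>p$.

For each $u\in L$, fix an $(H,1-\varepsilon)$-dial $(B_u,\sigma_u)$ at $u$, and put
\[
B'=\bigcup_{u\in L}\bigl(\{t\mid v\subseteq t\subseteq u\}\cup B_u\bigr).
\]
As $L$ is a finite antichain, $B'$ is a block at $v$, and every exit of a $B_u$ is an exit of $B'$. Let $\sigma'$ agree with $\sigma_u$ on the extensions of each $u\in L$, and with $\sigma_*$ elsewhere. Given a finite $E$, glue $\tau_*$ in the same way with the strategies that the dials $(B_u,\sigma_u)$ provide for $E$. The play then reaches an exit in $H\setminus E$ with probability at least $p(1-\varepsilon)$. So $(B',\sigma')$ is the required dial.
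\end{proof}

\subsection{The reduction of well-foundedness}

\begin{proposition}\label{prop:hard}
If $G$ is reduced and not tame, then $W(G)$ is $\bP^1_1$-hard.
\end{proposition}

\begin{proof}
Put $\varepsilon_k=2^{-k-1}$ and $p_k=(1-\varepsilon_k)(1-\varepsilon_{k+1})$, so that $\prod_kp_k>0$.

\emph{Checkpoints.} By recursion on $k$ we select nodes called \emph{checkpoints of level $k$}. Each such node $v$ receives a label $s_v\in\omega^k$ with $\gamma_{s_v}(v)>1-\varepsilon_k$. There is one checkpoint $v_0$ of level $0$, given by Lemma~\ref{lem:gamma}(4). If $v$ is a checkpoint of level $k$, put
\[
H_v=\{u\mid\gamma_{s_v}(u)>1-\varepsilon_{k+1}\},
\]
and use Lemma~\ref{lem:dial} to fix an $(H_v,p_k)$-dial $(B_v,\sigma_v)$ at $v$. Every exit $u$ of $B_v$ that lies in $H_v$ becomes a checkpoint of level $k+1$. By Lemma~\ref{lem:gamma}(2), we can give it a suitable label of the form $s_u={s_v}^\frown m$.

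The checkpoints of each level form an antichain, and the blocks $B_v$ are pairwise disjoint. We claim that
\begin{equation}\label{eq:inF}
\text{every play through infinitely many checkpoints is in }F.
\end{equation}
Indeed, such a play $x$ passes through one checkpoint $v_k$ of each level $k$, and the labels $s_{v_k}$ are the initial segments of some $z\in\omega^\omega$. For $j\ge k$ we have $\gamma_{z\res j}(v_j)>0$, so $N_{v_j}$ meets $F^{z\res j}\subseteq F^{z\res k}$. Hence $x$ is in the closure of every $F^{z\res k}$, and Lemma~\ref{lem:closure} applies.

\emph{The strategies.} Fix an injection $\#\colon T\to\omega$. If $v_0\subsetneq v_1\subsetneq\dots\subsetneq v_k$ are checkpoints of levels $0,\dots,k$, the \emph{record} of $v_k$ is $(\#v_1,\dots,\#v_k)$. A tree $U$ on $\omega$ \emph{accepts} $v_k$ if some member of $U$ of length $k$ is coordinatewise at most this record. Acceptance depends on the membership in $U$ of finitely many sequences.

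Since $G$ is reduced, we can fix for each node $u$ a strategy $\rho_u$ that wins from $u$. A \emph{switch} for $U$ is a minimal element of the set formed by:
\begin{itemize}
\item the nodes incomparable with $v_0$;
\item the checkpoints that $U$ does not accept;
\item for each checkpoint $v$, the exits of $B_v$ outside $H_v$.
\end{itemize}
A node that extends no switch is either a proper initial segment of $v_0$ or a member of $B_v$, where $v$ is the longest checkpoint that it extends. For $t\in T_1$, define
\[
\sigma^U(t)=\begin{cases}
\rho_u(t)&\text{if $t$ extends the switch $u$,}\\
\text{the child of $t$ towards $v_0$}&\text{if $t\subsetneq v_0$,}\\
\sigma_v(t)&\text{if $t$ extends no switch and $t\in B_v$.}
\end{cases}
\]
The value $\sigma^U(t)$ depends only on which of the finitely many checkpoints $v\subseteq t$ are accepted. So $U\mapsto\sigma^U$ is continuous. By Fact~\ref{fact:wf}, it suffices to prove that $\sigma^U\in W(G)$ exactly when $U$ is well-founded.

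\emph{Suppose that $U$ is well-founded.} No play passes through accepted checkpoints $v_0,v_1,\dots$ of all levels. Otherwise
\[
\{r\in U\mid\forall i<|r|\ \ r(i)\le\#v_{i+1}\}
\]
would be an infinite finitely branching subtree of $U$, contrary to K\H{o}nig's lemma. Therefore a play that meets no switch eventually stays in one block, and so lies in $A$. Now fix $\tau$. If a switch $u$ is reached with positive probability, then the conditional probability of $A$ is $\Prob_u^{\rho_u,\tau}(A)=1$. There are countably many switches, so $\Prob^{\sigma^U,\tau}(A)=1$.

\emph{Suppose that $U$ has a branch $b$.} Let $\tau$ move towards $v_0$ on the proper initial segments of $v_0$. On the block $B_v$ of a checkpoint of level $k$, let $\tau$ agree with the strategy that the dial provides for the finite set $E=\{u\mid\#u<b(k)\}$. Elsewhere $\tau$ is arbitrary.

Call a checkpoint of level $k$ \emph{high} if its record is coordinatewise at least $b\res k$. A high checkpoint $v$ is accepted, and so are the checkpoints before it. Hence no node of $B_v$ extends a switch, and $\sigma^U$ agrees with $\sigma_v$ on $B_v$. Thus, from a high checkpoint of level $k$, the pair $(\sigma^U,\tau)$ reaches a high checkpoint of level $k+1$ with probability at least $p_k$. The checkpoint $v_0$ is high, and it is reached with some probability $q>0$ because every chance move has positive probability. By \eqref{eq:inF},
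\[
\Prob^{\sigma^U,\tau}(F)\ge q\prod_kp_k>0,
\]
and so $\sigma^U\notin W(G)$.
\end{proof}

We can now prove the main theorem in its full form.

\begin{thmgap}
Let $G$ be a game with a $\bP^0_\alpha$ payoff, where $1\le\alpha<\omega_1$. If $W(G)$ is empty or $G^\circ$ is tame, then $W(G)$ is $\bP^0_\alpha$. Otherwise, $W(G)$ is $\bP^1_1$-complete.
\end{thmgap}

\begin{proof}
We may assume that $W(G)\neq\emptyset$. Then $G^\circ$ is a reduced game with a $\bP^0_\alpha$ payoff. If it is tame, $W(G^\circ)$ is $\bP^0_\alpha$ by Proposition~\ref{prop:easy}, and so is $W(G)$ by Lemma~\ref{lem:reduced}. If it is not tame, $W(G^\circ)$ is $\bP^1_1$-hard by Proposition~\ref{prop:hard}. Then $W(G)$ is $\bP^1_1$-hard by Lemma~\ref{lem:reduced}, and it is $\bP^1_1$ by Lemma~\ref{lem:measure}.
\end{proof}

\section{Can these results be improved?}\label{sec:sharp}

The class $\bP^0_\alpha$ in the conclusion cannot be lowered, since in a game where only Player~1 moves, $W(G)$ is Wadge equivalent to the payoff. The next example shows that the theorem has no analogue for the classes $\bS^0_\alpha$. In particular, the bound $G_\delta$ for open games is attained.

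\begin{proposition}
For every $1\le\alpha<\omega_1$ there is a game without chance nodes whose payoff is $\bS^0_\alpha$ and for which $W(G)$ is $\bP^0_{\alpha+1}$-complete.
\end{proposition}

\begin{proof}
Let $C\subseteq2^\omega$ be $\bS^0_\alpha$-complete. Player~2 chooses $n\in\omega$. Then Player~1 alone plays a sequence $x\in2^\omega$, and wins if $x\in C$. The map that sends a strategy to the sequence $(x_n)_{n\in\omega}$ of its answers is continuous and has a continuous right inverse. So $W(G)$ is Wadge equivalent to $C^\omega$, which is $\bP^0_{\alpha+1}$-complete.
\end{proof}

Next, we cannot replace probability one by positive probability. Let $W^+(G)$ be the set of $\sigma$ such that $\Prob^{\sigma,\tau}(A)>0$ for every $\tau$.

\begin{proposition}
There are games with clopen payoff for which $W^+(G)$ is Borel of arbitrarily high rank.
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the family of sets $B\subseteq2^\omega$ for which there is a game $G$ with clopen payoff such that $W^+(G)$ is Borel and $B$ is a continuous preimage of $W^+(G)$. It contains the clopen sets: use the game in which the first move of Player~1 is a choice between victory and defeat.

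Let $G_n$ witness $B_n\in\mathcal B$, for $n\in\omega$, and attach these games to a new root. The payoff remains clopen, and a strategy of Player~1 is a sequence $(\sigma_n)$ of strategies for the games $G_n$. If the root belongs to Player~2, the sequence is in $W^+$ exactly when $\sigma_n\in W^+(G_n)$ for every $n$. If the root is a chance node that selects $G_n$ with probability $2^{-n-1}$, the sequence is in $W^+$ exactly when $\sigma_n\in W^+(G_n)$ for some $n$. Hence $\bigcap_nB_n$ and $\bigcup_nB_n$ are in $\mathcal B$, and $\mathcal B$ contains all Borel sets.
\end{proof}

Finally, we return to the cards. In the model of \cite[Remark~3.7]{NPB}, a configuration of \YGO{} allows finitely many moves. If we drop the assumption that turns are finite, the payoff in Remark~\ref{rem:cards} consists only of the victories of Player~1, and is open. The $\bP^1_1$ lower bound then fails for all decks.

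\begin{proposition}\label{prop:finite}
Suppose that $A$ is open and that every node of Player~2 has finitely many children. Then $W(G)$ is $\bP^0_2$. If there are no chance nodes, it is open.
\end{proposition}

\begin{proof}
The closed set $F$ is $[S]$ for some tree $S\subseteq T$. This tree is tame, so Proposition~\ref{prop:easy} with $\alpha=2$ gives the first claim. Now suppose that there are no chance nodes and that $\sigma\in W(G)$. The nodes that follow $\sigma$ form a finitely branching tree whose branches all lie in $A$. By compactness, there is $n$ such that $N_u\subseteq A$ for each of its nodes $u$ of length $n$. Any strategy that agrees with $\sigma$ on the finitely many shorter nodes of this tree is winning.
\end{proof}

\begin{remark}
When the finite list of legal moves can be computed from a configuration, the same argument applies to computable strategies. Without the assumption on turns, a strategy is winning exactly when the runs that follow it form a finite tree whose leaves are victories. This is a $\Sigma^0_1$ condition. So the reduction of the Halting Problem in \cite[Theorem~1.1]{NPB} is the most that one can obtain in that setting.
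\end{remark}

\noindent Our proof uses that a strategy which wins with probability one does so from every node that it can reach. This fails for other thresholds, and we leave that case open.

\begin{question}
Let $0<p<1$. Does the dichotomy of Theorem~\ref{thm:gap} hold for the set of strategies that win with probability at least $p$ against every opponent?
\end{question}

\appendix

\section{Proofs of Lemmas \ref{lem:measure} and \ref{lem:reduced}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
We use induction on $\alpha$. An open set $B$ is a disjoint union of sets $N_u$, and each map $\pi\mapsto\Prob^\pi(N_u)$ is locally constant. So $\pi\mapsto\Prob^\pi(B)$ is lower semicontinuous. For $\alpha>1$, write $B$ as an increasing union of sets $B_n\in\bP^0_{\beta_n}$ with $\beta_n<\alpha$. Then $\Prob^\pi(B)>r$ exactly when there are $n$ and a rational $q>r$ such that $\Prob^\pi([T]\setminus B_n)\le1-q$. By induction, this last inequality defines a $\bP^0_{\beta_n}$ set.

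The complement of $W(G)$ is the projection to $X_1$ of the Borel set $\{\pi\mid\Prob^\pi(F)>0\}$. It is therefore analytic, and it is open if $F$ is open.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduced}]
Say that $u\supseteq v$ \emph{follows $\sigma$ from $v$} if $\sigma(t)\subseteq u$ for all $t\in T_1$ with $v\subseteq t\subsetneq u$. If this holds and $\sigma$ wins from $v$, then $\sigma$ wins from $u$. Indeed, any $\tau$ can be changed on the proper initial segments of $u$ so that it moves towards $u$. Then $u$ is reached from $v$ with positive probability, and conditioning on $N_u$ gives $\Prob_u^{\sigma,\tau}(A)=1$.

Consequently, if $v\in T^\circ$ and $\sigma$ wins from $v$, every node that follows $\sigma$ from $v$ is in $T^\circ$. So $T^\circ$ is a nonempty pruned tree that contains all children of its nodes outside $T_1$, and $G^\circ$ is a game.

For $\sigma\in X_1$, let $r(\sigma)$ be its restriction to $T^\circ$, with each move that leaves $T^\circ$ replaced by the least child in $T^\circ$. The map $r$ is continuous. If $\sigma$ wins from $v\in T^\circ$, no replacement affects the play from $v$, so $r(\sigma)$ wins from $v$ in $G^\circ$. Hence $G^\circ$ is reduced.

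Let $Z$ be the closed set of strategies $\sigma$ such that every node following $\sigma$ from the root is in $T^\circ$. Then $W(G)=Z\cap r^{-1}(W(G^\circ))$. Finally, let $e$ extend a strategy of $G^\circ$ to $T$ by choosing the least child at the nodes outside $T^\circ$. This map is continuous, and $W(G^\circ)=e^{-1}(W(G))$.
\end{proof}

\end{document}
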